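# Policy iteration estimators in nonregular dynamic discrete choice problems under local misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration estimators of single-agent dynamic discrete choice models depend on a number of iterations $K$. Bugni and Ura (2019) show that, when specification errors are of order $n^{-\delta}$, any two fixed values of $K$ give first-order equivalent estimators. Their result requires a smooth parametrization, identification, an interior parameter, and a rank condition.

We remove all four requirements. If $\delta>1/4$ and sampling error is nondegenerate, the fitted choice probabilities agree to first order with those of the full-solution estimator, uniformly in $K$. This holds over an arbitrary compact parameter space, which may include the discount factor and the shock distribution. The threshold is exact: for $\delta\le 1/4$, a single constraint on the parameter can make $K$ matter at first order.

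We also determine when $K$ iterations reproduce the full-solution estimator up to $o_p(n^{-1/2})$. The condition is $\delta>1/(2K+2)$ in regular models, $\delta>(K+1)/(4K+2)$ with an arbitrary specification of flow utility, and $\delta>(K+2)/(4K+4)$ in general. None of these thresholds can be lowered.

**Keywords:** Dynamic discrete choice, policy iteration, local misspecification, identification failure, constrained estimation.

**JEL Classification Codes:** C13, C25, C61.

## 1 Introduction

This paper asks when the number of policy iterations is irrelevant for estimating a misspecified dynamic discrete choice model. The $K$-stage policy iteration estimators include those of Hotz and Miller (1993), Aguirregabiria and Mira (2002), and Pesendorfer and Schmidt-Dengler (2008). Bugni and Ura (2019), hereafter BU, study them when the data lie at distance $n^{-\delta}$ from the model. They prove that estimators with different fixed values of $K$ differ by $o_p(n^{-\min\{\delta,1/2\}})$, and they recommend $K=1$.

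That theorem leaves two questions open. First, it concerns regular models. The discount factor is often unidentified or only set identified (Magnac and Thesmar, 2002; Abbring and Daljord, 2020). A curvature parameter loses identification when its coefficient is zero, and economic restrictions can place the parameter on a boundary. None of these cases is covered. Second, when $\delta<1/2$, the remainder in the theorem may exceed the standard error. It therefore does not say whether $K$ matters at the scale on which inference is conducted.

We give three results, for both the pseudo-likelihood (ML) and the minimum distance (MD) criteria. The first bounds the distance between the $K$-stage and full-solution fits, for all $K$ at once, without identification, interiority, a rank condition, or differentiability in the second-step parameter. It applies when $\delta>1/4$. For smaller $\delta$, first-order invariance still holds if the direction of misspecification is drawn from a bounded density. The second result returns to regular models, where we recover BU's distributional results uniformly in $K$ and obtain a nondegenerate normal limit for every $\delta>0$. The third shows that every threshold in Table 1 is sharp. In particular, for $\delta<1/4$ we give a three-state model in which the sign of the asymptotic bias depends on $K$.

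| Class of models | First-order invariance, uniformly in $K$ | Stage $K$ within $o_p(n^{-1/2})$ of the full solution |
|---|---|---|
| Regular, with convex constraints | $\delta>0$ | $\delta>1/(2K+2)$ |
| Arbitrary flow utility | $\delta>1/4$ | $\delta>(K+1)/(4K+2)$ |
| Arbitrary flow utility, discount factor and shock distribution | $\delta>1/4$ | $\delta>(K+2)/(4K+4)$ |

*Table 1: Thresholds. BU obtain the upper left entry for fixed $K$ and an interior parameter.*

The argument works in the space of choice probabilities. The full-solution estimator projects the sample frequencies onto the set of probabilities that the model can generate. By the zero Jacobian property, each iteration solves a slightly perturbed version of this problem. Projection onto an arbitrary set is unstable near ties, but we show that sampling error keeps the data away from ties by a quantifiable margin. For $\delta\le1/2$, the perturbation acts like a shift of order $n^{-2\delta}$ in the data, while sampling error has order $n^{-1/2}$. The two balance at $\delta=1/4$.

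Besides BU, the closest work is Kasahara and Shimotsu (2008). Under correct specification, they show that the $K$-stage ML estimator is within $O_p(n^{-(K+1)/2})$ of the full-solution estimator. Our upper bound for regular models adapts their recursion to misspecification. Dearing and Blevins (2025) obtain that rate in games, and Fukasawa (2026) studies general zero Jacobian algorithms, with a supplement on inequality constraints and misspecification. These papers differentiate the algorithm around a unique optimum, which is not possible here. We know of no earlier equivalence theorem for arbitrary parameter spaces, even under correct specification. Bugni and Bunting (2021) show that $K$ can matter in games, where the zero Jacobian property fails; in our examples it matters although the property holds. Our treatment of ties is a quantitative relative of generic uniqueness and growth results (Erdős, 1945; Drusvyatskiy, Ioffe and Lewis, 2016; Cox, 2020). It combines the device of moving a point toward its projection (Stechkin, 1963) with a volume comparison familiar from optimal transport (McCann, 1997). Deducing stability from quadratic growth is standard (Bonnans and Shapiro, 2000).

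Section 2 presents the model and Section 3 the general result. Section 4 specializes it to identified models, Section 5 establishes sharpness, and Section 6 concludes. All proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean norm and "w.p.a.1" for "with probability approaching one". Stochastic orders refer to the drifting sequence of data distributions. The positive constants $c$ and $C$ may change from line to line, but do not depend on $n$, $K$, or the parameter. Numbered results of BU refer to arXiv:1603.07987.

## 2 Setup

### 2.1 The econometric model

The state space $X$ and the action set $A$ are finite. Let $\tilde A=\{1,\dots,|A|-1\}$ and $d=|\tilde A||X|$. A vector of conditional choice probabilities (CCPs) is $P=\{P_x\}_{x\in X}$, with $P_x=\{P(a|x)\}_{a\in\tilde A}$. Let $\Theta_P\subset\mathbb R^d$ be the open set of CCPs that give every action positive probability.

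The parameter is $\theta=(\alpha,\theta_f)\in\Theta=\Theta_\alpha\times\Theta_f$. Here $\Theta_f$ is a compact subset of a Euclidean space, and $\Theta_\alpha$ is *any compact metric space*. The vector $\theta_f$ indexes the transitions $f_{\theta_f}(x'|x,a)$. The element $\alpha$ indexes the flow utility $u_\alpha(x,a)$, the discount factor $\beta_\alpha\in(0,1)$, and the distribution of the additive shocks $\epsilon$, which are conditionally independent as in Rust (1987).

Let $S_{\alpha,x}(v)=E[\max_a\{v(a)+\epsilon(a)\}\mid x]$. Let $\Lambda_{\alpha,x}$ map the differences $\{v(a)-v(|A|)\}_{a\in\tilde A}$ to choice probabilities, and put
$$\psi_{\alpha,x}(p)=S_{\alpha,x}(\Lambda_{\alpha,x}^{-1}(p),0)-p'\Lambda_{\alpha,x}^{-1}(p).$$
For a continuation value $V$, write $v_V(x,a)=u_\alpha(x,a)+\beta_\alpha\sum_{x'}f_{\theta_f}(x'|x,a)V(x')$. The optimal value $V_\theta$ and the value $V_\theta^P$ of following $P$ solve, respectively,
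$$V(x)=S_{\alpha,x}(v_V(x,\cdot)),\qquad V(x)=\sum_{a\in A}P(a|x)v_V(x,a)+\psi_{\alpha,x}(P_x).\tag{2.1}$$
The model CCPs $P_\theta$ are the best response to $V_\theta$. The policy function mapping $\Psi_\theta(P)$ is the best response to $V^P_\theta$. We use only the following properties.

**Assumption 1.**

(a) $\Psi_\theta(P)\in\Theta_P$ and its first two derivatives in $P$ are continuous on $\Theta\times\Theta_P$.

(b) $P_\theta$ is the unique fixed point of $\Psi_\theta$, it is continuous in $\theta$, and $\partial\Psi_\theta(P_\theta)/\partial P'=0$.

(c) $P_{(\alpha,\theta_f)}$ is Lipschitz in $\theta_f$, uniformly in $\alpha$.

The last equality in (b) is the zero Jacobian property of Aguirregabiria and Mira (2002). The next lemma gives primitive conditions, which ask only for continuity in $\alpha$.

**Lemma 2.1.** *Let $u_\alpha$ and $\beta_\alpha$ be continuous in $\alpha$, let $f_{\theta_f}$ be Lipschitz in $\theta_f$, and let the shocks have a positive density and finite means. Suppose that $S_{\alpha,x}(v)$ and its first three derivatives in $v$ are continuous in $(\alpha,v)$, and that $\Lambda_{\alpha,x}$ has a nonsingular Jacobian everywhere. Then Assumption 1 holds, and*
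$$V_\theta-V_\theta^P=(I-\beta_\alpha F_P)^{-1}\Gamma(P,P_\theta),\tag{2.2}$$
*where $F_P$ is the state transition matrix under $P$ and*
$$\Gamma_x(P,q)=\psi_{\alpha,x}(q_x)-\psi_{\alpha,x}(P_x)+(q_x-P_x)'\Lambda_{\alpha,x}^{-1}(q_x).$$

Logit shocks satisfy these conditions. In that case $\Gamma_x$ is the Kullback–Leibler divergence $\mathrm{KL}(P_x,q_x)$, and (2.2) is a known identity in reinforcement learning (Mei et al., 2020).

### 2.2 Local misspecification

Let $\Pi_n^*$ be the true distribution of $(a,x,x')$. Its CCPs are $P_n^*$ and its marginal distribution of $x$ is $m_n^*$. Their sample analogues are $\hat\Pi_n$, $\hat P_n$, and $\hat m_n$.

**Assumption 2.** The data are $n$ i.i.d. draws from $\Pi_n^*=\Pi^*+O(n^{-\delta})$, where $\delta>0$. The limit $\Pi^*$ has state probabilities $m^*(x)>0$, CCPs $P^*=P_{\theta^*}$, and transitions $f_{\theta_f^*}$, for some $\theta^*=(\alpha^*,\theta_f^*)\in\Theta$.

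The value $\alpha^*$ need not be unique, and correct specification is included. Define
$$r_n=n^{-\min\{\delta,1/2\}},\qquad \lambda_n=\sqrt n\,r_n^2 .$$
Then $\lambda_n\to0$ if and only if $\delta>1/4$.

## 3 General result for two-step $K$-stage estimators

The loss function is one of
$$L_n^{ML}(q)=\sum_{x\in X}\hat m_n(x)\,\mathrm{KL}(\hat P_{n,x},q_x),\qquad L_n^{MD}(q)=\tfrac12(\hat P_n-q)'\hat W_n(\hat P_n-q).$$
These are the two criteria to which BU apply their general theorem. Given preliminary estimators $\hat\theta_{f,n}\in\Theta_f$ and $\hat P_n^0$, define for $k\ge1$
$$\hat\alpha_n^k\in\arg\min_{\alpha\in\Theta_\alpha}L_n\big(\Psi_{(\alpha,\hat\theta_{f,n})}(\hat P_n^{k-1})\big),\qquad \hat P_n^k=\Psi_{(\hat\alpha_n^k,\hat\theta_{f,n})}(\hat P_n^{k-1}).$$
The *full-solution estimator* is
$$\hat\alpha_n^\infty\in\arg\min_{\alpha\in\Theta_\alpha}L_n(P_{(\alpha,\hat\theta_{f,n})}),\qquad \hat P_n^\infty=P_{(\hat\alpha_n^\infty,\hat\theta_{f,n})}.$$
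The superscript $\infty$ is a label and does not presume convergence. Our results hold for any measurable selection of minimizers.

Since $\alpha$ may be unidentified, we compare estimators through their fitted CCPs:
$$\Delta_n^K=\|P_{(\hat\alpha_n^K,\hat\theta_{f,n})}-\hat P_n^\infty\|+\|\hat P_n^K-\hat P_n^\infty\|.$$
A bound on $\Delta_n^K$ carries over to every feature of the model that is a Lipschitz function of $(P_\theta,\theta_f)$.

**Assumption 3.** $(\hat\theta_{f,n},\hat P_n^0)=(\theta_f^*,P^*)+O_p(r_n)$. For MD, $\hat W_n$ is symmetric and converges in probability to a positive definite $W^*$.

**Assumption 4.**

(a) W.p.a.1, $\hat\theta_{f,n}=G(\hat\Pi_n)$, where $G$ is twice continuously differentiable near $\Pi^*$ and $G(\Pi^*)=\theta_f^*$.

(b) Under $\Pi^*$, the asymptotic variance $\Omega$ of $\sqrt n(\hat P_n-P^*,\hat\theta_{f,n}-\theta_f^*)$ is nonsingular.

(c) For MD, $\hat W_n=W_n+O_p(n^{-1/2})$ for nonrandom symmetric $W_n\to W^*$.

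Assumptions 1–3 hold in BU's setting. Assumption 4 is our only addition, and it places no restriction on $\Theta_\alpha$. Part (b) says that the first step does not absorb the sampling error in $\hat P_n$. It holds when transitions are known, in which case $\theta_f$ is dropped. It also holds for a regular likelihood estimator based on $x'$ given $(a,x)$, whose score is uncorrelated with functions of $(a,x)$.

The next condition is optional and improves the rate. Write $R_\theta(P)=\Psi_\theta(P)-P_\theta$.

**Assumption 5.** For $\theta=(\alpha,\theta_f)$ and $\tilde\theta=(\tilde\alpha,\theta_f)$ with $\theta_f$ near $\theta_f^*$ and $P,P_\theta,P_{\tilde\theta}$ near $P^*$,
$$\|R_\theta(P)-R_{\tilde\theta}(P)\|\le C\|P_\theta-P_{\tilde\theta}\|\big(\|P-P_\theta\|+\|P-P_{\tilde\theta}\|\big).$$

**Lemma 3.1.** *Under the conditions of Lemma 2.1, Assumption 5 holds whenever $\alpha$ enters only the flow utility.*

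Set $\gamma=1$ if Assumption 5 holds, and $\gamma=1/2$ otherwise.

**Theorem 3.1 (General result).** *Let Assumptions 1–4 hold with $\delta>1/4$, and let $\ell_n\to\infty$ arbitrarily slowly. Then, w.p.a.1,*
$$\Delta_n^K\le r_n(\ell_n\lambda_n)^{\gamma K}+n^{-1/2}(\ell_n\lambda_n)^{1/2}\quad\text{simultaneously for all }K\ge1.\tag{3.1}$$
*In particular:*

*(a) $\sup_{K\ge1}\Delta_n^K=o_p(r_n)$.*

*(b) $\sup_{k\ge K}\Delta_n^k=o_p(n^{-1/2})$ if $\delta>(\gamma K+1)/(4\gamma K+2)$.*

*(c) $\Delta_n^{K_n}=o_p(n^{-1/2})$ for every sequence $K_n\to\infty$.*

In this generality, the normalized full-solution fit may have a non-normal limit or none at all. By (a), any limit it has along a subsequence is shared by every stage, including a stage chosen from the data. Parts (b) and (c) give the same conclusion at the scale of sampling error.

**Remark 3.1.** The initial estimator may converge more slowly. If $\hat P_n^0-P^*=O_p(n^{-b})$ for some $b>0$, recursion (A.8) gives $\hat P_n^{k_0}-P^*=O_p(r_n)$ once $2^{k_0}b\ge\min\{\delta,1/2\}$. The theorem then applies with stages counted from $k_0$.

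For $\delta\le1/4$, invariance can fail. The next result shows that a failure requires an exceptional direction of misspecification.

**Theorem 3.2 (Random direction).** *Let $\delta\in(0,1/2)$. Suppose that $\{\Pi_n^*\}$ is drawn at random before sampling, and that Assumptions 1–3 hold for every draw, with the same limits. Suppose also that*
$$n^\delta(\hat P_n-P^*,\hat\theta_{f,n}-\theta_f^*)=(B_P,B_f)+o_p(1),$$
*where $B_P$ has a conditional Lebesgue density given $B_f$ that is bounded by a constant. Then $\sup_{K\ge1}\Delta_n^K=o_p(r_n)$, with probability taken over the draw and the sample.*

Under BU's Assumptions 3 and 8, $(B_P,B_f)$ is a linear function of the direction $\lim n^\delta(\Pi_n^*-\Pi^*)$.

## 4 Applications of the general result

We now add identification, so that the conclusions apply to $\alpha$ itself.

**Assumption 6.**

(a) $\Theta_\alpha\subset\mathbb R^{d_\alpha}$, and $\alpha^*$ is its only element with $P_{(\alpha,\theta_f^*)}=P^*$.

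(b) $\Psi$ is defined and twice continuously differentiable in $(\theta,P)$ on an open neighborhood of $(\theta^*,P^*)$. Assumption 1(b) extends to all $\alpha$ in an open ball around $\alpha^*$.

(c) $\partial\Psi_{\theta^*}(P^*)/\partial\alpha'$ has full column rank.

### 4.1 Arbitrary constraints

The set $\Theta_\alpha$ may encode sign restrictions, nonlinear equalities, or a union of competing specifications.

**Theorem 4.1 (Constrained models).** *Under Assumptions 1–3 and 6, Assumption 5 holds and, w.p.a.1, $\|\hat\alpha_n^K-\hat\alpha_n^\infty\|\le C\Delta_n^K$ for all $K\ge1$. Under their remaining hypotheses, Theorems 3.1 and 3.2 therefore apply to $\|\hat\alpha_n^K-\hat\alpha_n^\infty\|$, with $\gamma=1$.*

Limit theory for the constrained full-solution estimator, such as that of Andrews (1999), then transfers to every stage of the algorithm.

### 4.2 Regular models

Let $H=W^*$ for MD. For ML, let $H$ be the Hessian of $\sum_{a,x}m^*(x)P(a|x)\ln P(a|x)$ at $P^*$. With $\dot P_\alpha$ and $\dot P_f$ the derivatives of $P_\theta$ at $\theta^*$, define
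$$\Upsilon=(\dot P_\alpha'H\dot P_\alpha)^{-1}\dot P_\alpha'H\,[\,I,\ -\dot P_f\,].$$

**Theorem 4.2 (Regular models).** *Let Assumptions 1–3 and 6 hold with any $\delta>0$. Suppose that the intersection of $\Theta_\alpha$ with some ball around $\alpha^*$ is convex.*

*(a) For any $\ell_n\to\infty$, w.p.a.1, $\|\hat\alpha_n^K-\hat\alpha_n^\infty\|\le r_n(\ell_nr_n)^K$ for all $K\ge1$.*

*(b) If $\alpha^*$ is interior, then, uniformly in $K\in\mathbb N\cup\{\infty\}$,*
$$\hat\alpha_n^K-\alpha^*=\Upsilon\begin{pmatrix}\hat P_n-P^*\\ \hat\theta_{f,n}-\theta_f^*\end{pmatrix}+o_p(r_n).$$

*(c) If $\alpha^*$ is interior and Assumption 4 holds, there is a nonrandom sequence*
$$\alpha_n^*=\alpha^*+\Upsilon\begin{pmatrix}P_n^*-P^*\\ G(\Pi_n^*)-\theta_f^*\end{pmatrix}+o(n^{-\delta})$$
*such that $\sqrt n(\hat\alpha_n^{K_n}-\alpha_n^*)\overset d\to N(0,\Upsilon\Omega\Upsilon')$ whenever $\delta>1/(2K_n+2)$ for all large $n$.*

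Part (b) and the delta method give BU's Theorems 4.1 and 4.2, uniformly in $K$ and without Assumption 4. Part (a) shows that, w.p.a.1, the iterates converge to $\hat\alpha_n^\infty$ as $K\to\infty$. This is the case that BU's Remark 4.1 excludes. For $\delta<1/2$, BU's limit is a constant, and part (c) describes the sampling variation around the bias.

## 5 Sharpness of the results

All lower bounds come from one logit design. Let $X=\{1,2,3\}$ and $A=\{1,2\}$, with mean-zero shocks and known transitions. In state 1, action 1 leads to state 2 and action 2 leads to state 3. States 2 and 3 lead to state 1 under either action. For $z\in[-1/4,1/4]^3$, flow utility is
$$u(x,1)=\ln(1/2+z_x),\qquad u(x,2)=\ln(1/2-z_x).$$
Then $V_\theta=0$ and $P_\theta(1|x)=1/2+z_x$, whatever the discount factor.

Fix $\beta_0\in(0,1)$ and $\delta\in(0,1/2)$. The sampled state is uniform on $X$, and
$$\{P_n^*(1|x)\}_{x\in X}=\big(1/2+2r_n,\ \ 1/2,\ \ 1/2+\beta_0r_n^2/2\big).$$
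The algorithm starts from $\hat P_n^0=\hat P_n$. It uses ML, or MD with the identity weight matrix. In parts (a)–(c) below, the discount factor is known to be $\beta_0$, and $\alpha=z$ ranges over one of
$$\Theta^{\rm line}=\{s(1,1,0)':|s|\le1/4\},\qquad \Theta^{\rm cone}=\{s(1,\cos t,\sin t)':0\le s\le1/4,\ t\in\mathbb R\}.$$
The line is a regular model. The cone satisfies Assumptions 1–6, but $\alpha^*=0$ is its vertex.

**Theorem 5.1 (Sharpness).**

*(a) On the line, for every $K\ge1$,*
$$r_n^{-(K+1)}(\hat\alpha_n^K-\hat\alpha_n^\infty)\overset p\to-\tfrac12(\beta_0/2)^K(1,1,0)'.$$

*(b) On the cone, if $\delta>1/4$, then for every $K\ge1$,*
$$\frac{\|\hat\alpha_n^K-\hat\alpha_n^\infty\|}{r_n\lambda_n^K}\overset d\to\Big(\frac{\beta_0}{\|\zeta\|}\Big)^K|\sin2t_\zeta|\,|\cos2t_\zeta|^{K-1},$$
*where $\zeta\sim N(0,\frac34I_2)$ has polar angle $t_\zeta$. The limit is almost surely positive.*

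*(c) On the cone, if $\delta<1/4$, then*
$$\sup_{K\ge1}\big\|n^\delta(\hat\alpha_n^K-\alpha^*)-(1,0,(-1)^{K+1})'\big\|\overset p\to0.$$
*If $\delta=1/4$, the probability that this supremum is at most $1/2$ has a positive lower limit.*

*(d) Let $K\ge1$ and $1/4<\delta<(K+2)/(4K+4)$. There is a compact set of pairs $\alpha=(z,\beta)$ such that Assumptions 1–4 hold and, for MD, $\sqrt n\Delta_n^K$ is not bounded in probability.*

Parts (a), (b), and (d) show that the three thresholds in the last column of Table 1 cannot be lowered. In (a) and (b), equivalence also fails at the threshold itself. Part (c) shows that $\delta>1/4$ is necessary in Theorem 3.1(a), and that discarding any number of early iterations does not restore invariance.

The parameter space in (d) is built for the purpose, and we leave the boundary value $\delta=(K+2)/(4K+4)$ open. We also do not claim that the second term in (3.1), which is $o(n^{-1/2})$ for slowly growing $\ell_n$, is optimal.

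## 6 Conclusion

When specification errors vanish at a polynomial rate faster than $n^{-1/4}$, the invariance of policy iteration estimators to $K$ does not depend on identification or on the shape of the parameter space. The zero Jacobian property and nondegenerate sampling error are enough. With larger errors, $K$ can determine the asymptotic bias.

At the scale of standard errors, one iteration is guaranteed to match the full solution when $\delta$ exceeds $1/4$, $1/3$, or $3/8$, depending on the class of models. Each further iteration strictly enlarges this range. A researcher concerned about misspecification therefore has a reason to iterate that first-order asymptotics do not show.

## A Appendix

### A.1 Additional notation

We drop the subscript $n$ on estimators. Let $q^k=P_{(\hat\alpha^k,\hat\theta_f)}$ for $k\in\mathbb N\cup\{\infty\}$. Both losses have the form $L_n(q)=D_{\hat w}(\hat P,q)$, where
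$$D_w(y,q)=\phi_w(y)-\phi_w(q)-\nabla\phi_w(q)'(y-q).$$
For MD, $w=W$ and $\phi_w(y)=y'Wy/2$. For ML, $w=m$ and $\phi_w(y)=\sum_{a,x}m(x)y(a|x)\ln y(a|x)$. Let $w^*$ be the limit of $\hat w$, so that $H=\nabla^2\phi_{w^*}(P^*)$. For positive definite $B$, write $\|y\|_B^2=y'By$.

Fix a closed ball $\mathcal N\subset\Theta_P$ centered at $P^*$. For $w$ near $w^*$,
$$D_w(y,q)\ge c\|y-q\|^2\ \text{ on }\Theta_P^2,\qquad D_w(y,q)\le C\|y-q\|^2\ \text{ on }\mathcal N^2.\tag{A.1}$$
For ML, the first bound is Pinsker's inequality. The function $D_w$ is linear in $w$, with partial gradients $\nabla\phi_w(y)-\nabla\phi_w(q)$ and $-\nabla^2\phi_w(q)(y-q)$. Hence, for any $w$,
$$\|\nabla D_w(y,q)\|\le C\|w\|\,\|y-q\|\quad\text{on }\mathcal N^2.\tag{A.2}$$
Assumption 1 and Taylor's theorem give
$$\|R_\theta(P)\|\le C\|P-P_\theta\|^2\quad\text{whenever }P,P_\theta\in\mathcal N.\tag{A.3}$$
Lemmas A.1–A.5 appear in Section A.3, and their proofs do not use the theorems.

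### A.2 Proofs of theorems

**Proof of Theorem 3.1.** The bound increases with $\ell_n$, so we may assume $\ell_n\lambda_n\to0$. By Lemma A.5, Lemma A.4 applies with $\mu_n=P_n^*$, with $w_n=m_n^*$ or $W_n$, and with
$$s_n=\omega_n=n^{-1/2},\qquad h_n=n^{-1},\qquad \kappa_n=(n\ell_n)^{-1/2}/r_n .$$
Here $r_n/\kappa_n=\ell_n^{1/2}\lambda_n\to0$, so the error in Lemma A.4 is $\eta_n=O_p(r_n/n)$. Lemma A.2 then gives $\xi_n=O_p(1)$ such that, w.p.a.1 and for all $K$,
$$\Delta_n^K\le\xi_nr_n(\xi_n\ell_n^{1/2}\lambda_n)^{\gamma K}+\xi_n(\ell_n^{1/2}\lambda_n/n)^{1/2}.$$
W.p.a.1, $\xi_n\le\ell_n^{1/4}$ and $\sup_{K\ge1}\xi_n(\xi_n\ell_n^{-1/2})^{\gamma K}\le1$. This proves (3.1).

Now take $\ell_n=\ln n$. Part (a) is immediate, and the second term of (3.1) is $o(n^{-1/2})$. The first term is $o(n^{-1/2})$ if $\delta\ge1/2$. If $\delta<1/2$, it is $o(n^{-1/2})$ when $1/2-\delta+\gamma K(1/2-2\delta)<0$, which is the condition in (b). That condition holds for all large $K$, which gives (c). ∎

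**Proof of Theorem 3.2.** Choose $a_n\to0$, with $a_n\ge r_n$, such that $\hat w-w^*$ and the $o_p(1)$ term in the statement are $O_p(a_n)$. Apply Lemma A.4 with $Y_n=P^*+r_nB_P$, $T_n=\theta_f^*+r_nB_f$, $\mu_n=P^*$, $w_n=w^*$, and
$$s_n=r_n,\qquad h_n=a_nr_n,\qquad \omega_n=a_n,\qquad\kappa_n=a_n^{1/2}.$$
Then $r_n/\kappa_n\to0$ and $\eta_n/\kappa_n=O_p(r_n^2a_n^{1/2})$. Lemma A.2 completes the proof. ∎

**Proof of Theorem 4.1.** By the zero Jacobian property and the implicit function theorem, $P_\theta$ is twice continuously differentiable near $\theta^*$, with $\partial P_\theta/\partial\alpha'=\partial\Psi_\theta(P_\theta)/\partial\alpha'$. By the rank condition, there is a ball $\mathcal B$ around $\alpha^*$ such that
$$c\|\alpha-\tilde\alpha\|\le\|P_{(\alpha,\theta_f)}-P_{(\tilde\alpha,\theta_f)}\|\le C\|\alpha-\tilde\alpha\|\tag{A.4}$$
for $\alpha,\tilde\alpha\in\mathcal B$ and $\theta_f$ near $\theta_f^*$. Compactness and Assumption 6(a) imply that $\alpha\to\alpha^*$ whenever $\theta\in\Theta$ and $(P_\theta,\theta_f)\to(P^*,\theta_f^*)$. Lemma A.1 thus gives $\sup_{k\le\infty}\|\hat\alpha^k-\alpha^*\|=o_p(1)$, and (A.4) yields the stated inequality.

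Next,
$$\frac{\partial R_\theta(P)}{\partial\alpha'}=\frac{\partial\Psi_\theta(P)}{\partial\alpha'}-\frac{\partial\Psi_\theta(P_\theta)}{\partial\alpha'}=O(\|P-P_\theta\|).$$
By (A.4), this is at most $C(\|P-P_\theta\|+\|P-P_{\tilde\theta}\|)$ along the segment from $\alpha$ to $\tilde\alpha$. Integrating along the segment and using (A.4) again gives Assumption 5. ∎

**Proof of Theorem 4.2.** The Hessian of $\alpha\mapsto D_w(y,P_{(\alpha,\theta_f)})$ is continuous in $(\alpha,y,\theta_f,w)$ and equals $\dot P_\alpha'H\dot P_\alpha$ at the limiting values. So $\alpha\mapsto L_n(P_{(\alpha,\hat\theta_f)})$ is strongly convex, with a fixed modulus, on a fixed ball that contains all the $\hat\alpha^k$ w.p.a.1. By convexity of the constraint, its gradient at $\hat\alpha^\infty$ has a nonnegative inner product with $\hat\alpha^k-\hat\alpha^\infty$. With (A.4), this gives
$$L_n(q^k)-L_n(q^\infty)\ge c\|q^k-q^\infty\|^2 .$$
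Part (a) follows from Theorem 4.1 and Lemma A.2, with $\kappa_n$ constant, $\eta_n=0$, and $\gamma=1$.

If $\alpha^*$ is interior, then w.p.a.1 $\hat\alpha^\infty$ solves
$$(\partial P_\theta/\partial\alpha')'\,\nabla^2\phi_w(P_\theta)(y-P_\theta)=0$$
at $(y,\theta_f,w)=(\hat P,\hat\theta_f,\hat w)$. The implicit function theorem gives a locally unique, continuously differentiable solution $\mathsf a(y,\theta_f,w)$. It satisfies $\mathsf a(P^*,\theta_f^*,w)=\alpha^*$ for all $w$ near $w^*$. At the limiting values, its derivative is $\Upsilon$ in $(y,\theta_f)$ and zero in $w$.

Expanding in $(y,\theta_f)$ with $w=\hat w$ held fixed gives (b) for $K=\infty$. Part (a) extends it to all $K$.

For (c), put $\alpha_n^*=\mathsf a(P_n^*,G(\Pi_n^*),w_n)$, with $w_n=m_n^*$ or $W_n$. The same expansion gives the stated formula for $\alpha_n^*$. Expanding around $(P_n^*,G(\Pi_n^*),w_n)$ and using Lemma A.5 gives the normal limit for $K=\infty$. Finally, (a) with $\ell_n=\ln n$ gives $\hat\alpha^{K_n}-\hat\alpha^\infty=o_p(n^{-1/2})$. ∎

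**Proof of Theorem 5.1.** Write $r=r_n$, $\lambda=\lambda_n$, and $\kappa=n^{-1/2}/r$, so that $\kappa\to0$ and $r/\kappa=\lambda$. Let $z_\perp=(z_2,z_3)'$, $J=\mathrm{diag}(1,-1)$, and $\nu(t)=(\cos t,\sin t)'$.

*Part 1: Expansion of the criterion.* Let $y$ and $p$ be the deviations of $\hat P$ and $P$ from $P^*$. By (2.2), $\Psi_\theta(P)$ agrees with $P_\theta$ in states 2 and 3. In state 1, its log odds are those of $P_\theta$ minus $\beta(\Gamma_2-\Gamma_3)$. Now $\Gamma_x=2(p_x-z_x)^2$ up to terms of degree at least four. Up to such terms, the only nonzero coordinate of $R_\theta(P)$ is therefore
$$-(\beta/2)(p-z)_\perp'J(p-z)_\perp .$$

Put $(y,z,p)=r(\bar y,\bar z,\bar p)$. Multiply the loss by $2/r^2$ for MD and by $3/(2r^2)$ for ML. Denote the resulting full-solution criterion by $F(\bar z)$, and the stage criterion by $F(\bar z)+rU(\bar z,\bar p)$. All functions involved are analytic near zero, and $3\hat m(x)=1+O_p(n^{-1/2})$. Hence
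$$\begin{aligned}F&=\|\bar y-\bar z\|^2+O_p(n^{-1/2}+r^2),\\ U&=\beta(\bar y_1-\bar z_1)(\bar p-\bar z)_\perp'J(\bar p-\bar z)_\perp+O_p(r).\end{aligned}\tag{A.5}$$
These expansions hold uniformly on bounded sets, together with two derivatives in $(\bar z,\bar p)$. For MD, the first has no remainder. Moreover, $U$ depends on $\bar p$ only through $\bar p_\perp$, and $U$ and its gradient vanish exactly when $\bar p_\perp=\bar z_\perp$.

The data satisfy $\bar y_1=2+o_p(1)$ and $\bar y_\perp=\kappa\zeta_n=o_p(1)$, where
$$\zeta_n=\zeta_n^0+(0,\beta_0\lambda/2)',\qquad\zeta_n^0\overset d\to\zeta .$$
Use coordinates $v=(s,t)$, with $\bar z=s(1,\nu(t)')'$. Then
$$F=\|\bar y\|^2-2s\bar y_1+2s^2-2s\kappa\zeta_n'\nu(t)+O_p(n^{-1/2}+r^2).\tag{A.6}$$
Let $v^k=(s^k,t^k)$ be the minimizers. At stage 1, $\bar p_\perp=\bar y_\perp$. At stage $k\ge2$, $\bar p_\perp=s^{k-1}\nu(t^{k-1})$. By Lemma A.1, $\sup_{k\le\infty}|s^k|=O_p(1)$. Each criterion is $2+2(s-1)^2+o_p(1)$, uniformly in $k$. Hence $\sup_{k\le\infty}|s^k-1|=o_p(1)$.

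*Part 2: Proof of (a).* Here $t=0$ and $F_{ss}=4+o_p(1)$. At stage 1, $U=\beta_0(2-s)s^2+o_p(1)$, whose derivative at $s^1$ is $\beta_0+o_p(1)$. The first-order conditions give $s^1-s^\infty=-r(\beta_0/4+o_p(1))$.

At stage $k\ge2$, $U_s$ vanishes when $s=s^{k-1}$, and its derivative in $s^{k-1}$ is $-2\beta_0+o_p(1)$. Thus
$$(4+o_p(1))(s^k-s^\infty)=r(2\beta_0+o_p(1))(s^{k-1}-s^k).$$
So $s^k-s^\infty=r(\beta_0/2+o_p(1))(s^{k-1}-s^\infty)$, and (a) follows by induction.

*Part 3: Proof of (b).* Now $\zeta_n\overset d\to\zeta$, and the remainder in (A.6) is $o_p(\kappa)$. Let $t_0$ be the polar angle of $\zeta_n$. Comparing $t^\infty$ with $t_0$ at $s=s^\infty$ gives $t^\infty-t_0=o_p(1)$ modulo $2\pi$. Theorem 3.1(a) gives the same for each $t^k$.

On the segment from $v^\infty$ to $v^k$, (A.6) yields
$$F_{ss}=4+o_p(1),\qquad F_{st}=o_p(\kappa),\qquad F_{tt}=\kappa(2\|\zeta_n\|+o_p(1)).$$
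Subtracting the two first-order conditions and inverting the averaged Hessian gives
$$v^k-v^\infty=-\lambda\Big[\mathrm{diag}\Big(0,\frac1{2\|\zeta_n\|}\Big)+o_p(1)\Big]\nabla_vU,\tag{A.7}$$
where the gradient is evaluated at the stage $k$ minimizer.

At stage 1, $U=\beta_0(2-s)s^2\cos2t+o_p(1)$. Therefore
$$v^1-v^\infty=\lambda\big[(0,\ \beta_0\sin(2t_0)/\|\zeta_n\|)'+o_p(1)\big].$$
At stage $k\ge2$, the gradient vanishes if $v^{k-1}=v^k$. So $\nabla_vU=N_k(v^{k-1}-v^k)$, where $N_k=O_p(1)$ is an averaged matrix of cross derivatives. By (A.5), its $(t,t)$ entry is
$$-2\beta_0\dot\nu(t_0)'J\dot\nu(t_0)+o_p(1)=2\beta_0\cos2t_0+o_p(1).$$
Solving (A.7) for $v^k-v^\infty$ and using induction gives
$$v^K-v^\infty=\lambda^K\Big[\Big(0,\ (\beta_0/\|\zeta_n\|)^K\sin(2t_0)(-\cos2t_0)^{K-1}\Big)'+o_p(1)\Big].$$
Since $\|\partial z/\partial t\|=rs$, part (b) follows.

*Part 4: Proof of (c).* Now $\lambda\ge1$. Let $\nu^k=\nu(t^k)$ and $\nu^0=0$. Hold $s=s^k$ fixed and divide the criterion by $r$. Up to a constant, $\nu^k$ minimizes over the unit circle
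$$\beta_0\,g(\nu;\nu^{k-1})-2\nu'\zeta_n^0/\lambda+o_p(1),\qquad g(\nu;\tilde\nu)=-\nu_2+(\nu-\tilde\nu)'J(\nu-\tilde\nu),$$
where the remainder is uniform in $\nu$ and $k$.

Let $\nu_*^0=0$ and $\nu_*^k=(0,(-1)^{k+1})'$. Direct computation gives
$$g(\nu;\nu_*^{k-1})-g(\nu_*^k;\nu_*^{k-1})=\begin{cases}(1-\nu_2)(3+2\nu_2)&k=1,\\(1+\nu_2)(3-2\nu_2)&k\text{ even},\\(1-\nu_2)(5+2\nu_2)&k\ge3\text{ odd}.\end{cases}$$
With $\chi=\|\nu-\nu_*^k\|$, each expression is at least $\chi^2(5-\chi^2)/2$.

Fix $\rho\in(0,1/3]$ and suppose that $\|\nu^{k-1}-\nu_*^{k-1}\|\le\rho$. Replacing $\nu_*^{k-1}$ by $\nu^{k-1}$ changes the difference above by at most $2\rho\chi$. By concavity, $\chi(5-\chi^2)/2\ge9\rho/4$ on $[\rho,2]$. Hence
$$g(\nu;\nu^{k-1})-g(\nu_*^k;\nu^{k-1})\ge\rho^2/4\quad\text{whenever }\chi\ge\rho.$$
By induction, $\sup_k\|\nu^k-\nu_*^k\|\le\rho$ on the event $\{4\|\zeta_n^0\|/\lambda\le\beta_0\rho^2/8\}$, apart from a set of vanishing probability. If $\delta<1/4$, the probability of this event tends to one for every $\rho$. If $\delta=1/4$ and $\rho=1/3$, it has a positive limit. Since $\sup_k|s^k-1|=o_p(1)$, this proves (c).

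*Part 5: Proof of (d).* Choose discount factors $0<\beta_2<\dots<\beta_K<\beta_0<\beta_1<1$. For $1\le k\le K$, put
$$h_k=(\lambda^{1/2}/\ln n)^k,\qquad\mathcal T_k=h_k\mathbb Z\cap[0,2\pi),$$
and let $\mathcal T_0=[0,2\pi)$. Let $\mathcal A_n$ consist of the pairs $(r(1,\nu(t)')',\beta_k)$ with $t\in\mathcal T_k$ and $0\le k\le K$. Take $n_1$ large and $n_{j+1}/n_j\to\infty$. Let $\Theta_\alpha$ be the union of the $\mathcal A_{n_j}$ and the points $(0,\beta_k)$. This set is compact, Assumption 1 holds by Lemma 2.1, and Assumptions 2–4 are immediate.

We work along $n=n_j$, on the event $\cos2t_0<-1/2$, whose probability tends to $1/3$. The following statements hold apart from sets of vanishing probability. The only feasible value of $s$ near one is one itself, so Part 1 gives $s^k=1$ for all $k$. Thus
$$F=\text{constant}+2\kappa\|\zeta_n\|(1-\cos(t-t_0)),$$
and $t^\infty=t_0$. We subtract the constant from all criteria. By Theorem 3.1(a), $\chi_k=t^k-t_0$ is $o_p(1)$.

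The restriction on $\delta$ makes $\sqrt n\,r\lambda^{K/2}$ a positive power of $n$. In particular, $n^{-1/2}=o(h_K/\ln n)$. By Lemma A.5, $t_0$ is within $O_p(n^{-1/2})$ of a random angle with bounded density. Therefore
$$\mathrm{dist}(t_0,\mathcal T_1\cup\dots\cup\mathcal T_k)\ge h_k/\sqrt{\ln n},\qquad 1\le k\le K.$$
It suffices to show that $t^k\in\mathcal T_1\cup\dots\cup\mathcal T_k$, because then $\sqrt n\Delta_n^K\ge c\sqrt n\,rh_K/\sqrt{\ln n}\to\infty$.

At stage 1, the point of $\mathcal T_1$ nearest to $t_0$, paired with $\beta_1$, has criterion value $r(\beta_1\cos2t_0+o_p(1))$. A minimizer with discount factor $\beta$ has value at least $r(\beta\cos2t_0+o_p(1))$. Hence it uses $\beta_1$, and $t^1\in\mathcal T_1$.

At stage $k\ge2$, the inductive hypothesis gives $|\chi_{k-1}|\ge h_{k-1}/\sqrt{\ln n}$. Since $U$ and its gradient vanish at $t=t^{k-1}$, (A.5) gives
$$U=(\beta|\cos2t_0|+o_p(1))(t-t^{k-1})^2\quad\text{for }t-t_0=o_p(1).$$
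Also $\kappa h_k^2=o_p(r\chi_{k-1}^2)$. So the nearest point of $\mathcal T_k$, paired with $\beta_k$, has value $r\chi_{k-1}^2(\beta_k|\cos2t_0|+o_p(1))$. Since $U\ge0$ at the minimizer, we get $\kappa\chi_k^2=O_p(r\chi_{k-1}^2)$, and so $\chi_k=o_p(\chi_{k-1})$. The minimizer's value is thus at least $r\chi_{k-1}^2(\beta|\cos2t_0|+o_p(1))$. Its discount factor must satisfy $\beta\le\beta_k$, which means $t^k\in\mathcal T_2\cup\dots\cup\mathcal T_k$. ∎

### A.3 Proofs of lemmas

**Proof of Lemma 2.1.** By result (R1) in Section A.4 and the inverse function theorem, $\Lambda_{\alpha,x}^{-1}$ is twice differentiable, and it and its derivatives are jointly continuous in $\alpha$ and the argument. Since the gradient of $S_{\alpha,x}$ is the vector of choice probabilities, $\nabla\psi_{\alpha,x}=-\Lambda_{\alpha,x}^{-1}$. The definition of $\Gamma$ gives
$$V_\theta(x)=\sum_aP(a|x)v_{V_\theta}(x,a)+\psi_{\alpha,x}(P_x)+\Gamma_x(P,P_\theta).$$
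Subtracting the second equation in (2.1) yields (2.2). With $q=P_\theta$, it follows that
$$\Psi_\theta(P)_x=\Lambda_{\alpha,x}\Big(\Lambda_{\alpha,x}^{-1}(q_x)-\beta_\alpha\tilde F_x(I-\beta_\alpha F_P)^{-1}\Gamma(P,q)\Big),$$
where $\tilde F_x$ has rows $f_{\theta_f}(\cdot|x,a)-f_{\theta_f}(\cdot|x,|A|)$ for $a\in\tilde A$.

The Bellman operator is a contraction with modulus at most $\max_\alpha\beta_\alpha<1$. So $V_\theta$ is continuous in $\theta$, bounded, and uniformly Lipschitz in $\theta_f$, and the same holds for $P_\theta$. The last display then gives Assumption 1(a). The function $\Gamma$ and its gradient in $(P,q)$ vanish at $P=q$, so $P_\theta$ is a fixed point with zero Jacobian. If $P$ is any fixed point, then $V_\theta^P$ solves the first equation in (2.1), and hence $P=P_\theta$. ∎

**Proof of Lemma 3.1.** The last display shows that $R_\theta(P)=\mathcal R(P_\theta,P,\theta_f)$ for a function $\mathcal R(q,P,\theta_f)$ that does not involve $\alpha$. Its second derivative in $q$ is bounded on $\mathcal N^2\times\Theta_f$, and its first derivative in $q$ vanishes at $q=P$. Hence $\|\partial\mathcal R/\partial q'\|\le C\|q-P\|$. Integrate along the segment from $P_\theta$ to $P_{\tilde\theta}$. ∎

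**Lemma A.1.** *Under Assumptions 1–3,*
$$\varrho\equiv\sup_{k\ge0}\|\hat P^k-\hat P\|+\sup_{1\le k\le\infty}\|q^k-\hat P\|=O_p(r_n).$$

*Proof.* Let $a=\|P_{(\alpha^*,\hat\theta_f)}-\hat P\|$ and $a_k=\|\hat P^k-\hat P\|$. Both $a$ and $a_0$ are $O_p(r_n)$. Compare $\hat\alpha^k$ with $\alpha^*$, using (A.1) and (A.3). W.p.a.1, whenever $a_{k-1}$ is below a fixed constant,
$$a_k\le C\|\Psi_{(\alpha^*,\hat\theta_f)}(\hat P^{k-1})-\hat P\|\le C_0(a+a_{k-1}^2),\tag{A.8}$$
with $C_0\ge1$. When $a+a_0$ is small enough, induction gives $\sup_ka_k\le2C_0(a+a_0)$. The same comparison gives $\|q^\infty-\hat P\|\le Ca$.

It remains to control $q^k$. Suppose that $P_j\to P^*$ and $\Psi_{\theta_j}(P_j)\to P^*$. Every limit point $\theta$ of $\{\theta_j\}$ satisfies $\Psi_\theta(P^*)=P^*$, and so $P_\theta=P^*$. By compactness, $P_{\theta_j}\to P^*$. Thus, whenever $P$ and $\Psi_\theta(P)$ are close enough to $P^*$, (A.3) gives $\|R_\theta(P)\|\le\|P-P_\theta\|/2$. This implies $\|P-P_\theta\|\le2\|P-\Psi_\theta(P)\|$. Therefore, w.p.a.1, $\|q^k-\hat P^{k-1}\|\le2(a_k+a_{k-1})$ for all $k$. ∎

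**Lemma A.2.** *Let Assumptions 1–3 hold. Let $\kappa_n\in(0,1]$ be nonrandom, with $r_n/\kappa_n\to0$, and let $\eta_n\ge0$ be random. Suppose that, w.p.a.1,*
$$L_n(q^k)-L_n(q^\infty)\ge\kappa_n\|q^k-q^\infty\|^2-\eta_n\quad\text{for all }k\ge1.\tag{A.9}$$
*Then there is $\xi_n=O_p(1)$ such that, w.p.a.1,*
$$\Delta_n^K\le\xi_nr_n(\xi_nr_n/\kappa_n)^{\gamma K}+C(\eta_n/\kappa_n)^{1/2}\quad\text{for all }K\ge1.$$

*Proof.* By Lemma A.1, we may work on one event, of probability approaching one, on which $\varrho/\kappa_n$ is small and all local bounds apply. Put $b_k=\|q^k-q^\infty\|$ and $e_k=\|\hat P^k-q^\infty\|$. Both are at most $2\varrho$. Let
$$R=R_{(\hat\alpha^k,\hat\theta_f)}(\hat P^{k-1}),\qquad\tilde R=R_{(\hat\alpha^\infty,\hat\theta_f)}(\hat P^{k-1}).$$
By (A.3), $\|R\|\le C(e_{k-1}+b_k)^2$ and $\|\tilde R\|\le Ce_{k-1}^2$. Optimality at stage $k$ gives $L_n(q^k+R)\le L_n(q^\infty+\tilde R)$. Together with (A.9), this yields
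$$\kappa_nb_k^2-\eta_n\le\int_0^1\big[\nabla L_n(q^\infty+s\tilde R)'\tilde R-\nabla L_n(q^k+sR)'R\big]ds.\tag{A.10}$$
By (A.2), both gradients have norm at most $C\varrho$. The right side is thus at most $C\varrho(e_{k-1}^2+b_k^2)$. Absorbing the term in $b_k^2$ gives
$$b_k\le(C\varrho/\kappa_n)^\gamma e_{k-1}+(2\eta_n/\kappa_n)^{1/2}\tag{A.11}$$
with $\gamma=1/2$.

Under Assumption 5, we also have $\|R-\tilde R\|\le Cb_k(e_{k-1}+b_k)$. Since $\nabla L_n$ is Lipschitz on $\mathcal N$, the right side of (A.10) is at most
$$C(b_k+\|R-\tilde R\|)\|\tilde R\|+C\varrho\|R-\tilde R\|\le C\varrho\,b_k(e_{k-1}+b_k).$$
Thus $\kappa_nb_k^2/2\le\eta_n+C\varrho\,b_ke_{k-1}$, which gives (A.11) with $\gamma=1$.

Finally, $e_k\le b_k+\|R\|\le2b_k+C\varrho e_{k-1}$. Hence
$$\Delta_n^k=b_k+e_k\le(C\varrho/\kappa_n)^\gamma e_{k-1}+C(\eta_n/\kappa_n)^{1/2}.$$
The coefficient on $e_{k-1}$ is at most $1/2$ on our event. Iterate from $e_0\le2\varrho$. ∎

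The next lemma shows that near ties are rare, whatever the model. Given $w_n\to w^*$, $\kappa_n>0$, and a nonempty compact $M\subset\Theta_P$, let $\mathcal G_n(M)$ be the set of $y\in\mathcal N$ for which some $\pi\in M$ satisfies
$$D_{w_n}(y,q)-D_{w_n}(y,\pi)\ge\kappa_nD_{w_n}(\pi,q)\quad\text{for all }q\in M.\tag{A.12}$$
This set is closed, because $M$ is compact.

**Lemma A.3.** *Let $\mu_n\to P^*$, $0<s_n\le r_n$, and $\kappa_n=o(s_n/r_n)$. Fix $\rho>0$ and let $E_n=\{y:\|y-\mu_n\|_H\le\rho s_n\}$. Then*
$$\sup_M\frac{\mathrm{Leb}(E_n\setminus\mathcal G_n(M))}{\mathrm{Leb}(E_n)}\to0,$$
*where the supremum is over all compact $M\subset\Theta_P$ with $\mathrm{dist}(\mu_n,M)\le\rho r_n$.*

*Proof.* Write $D=D_{w_n}$ and $\phi=\phi_{w_n}$. All estimates below are uniform in $M$. For each $y\in E_n$, choose a minimizer $\pi(y)$ of $D(y,\cdot)$ on $M$. By (A.1), $\|\pi(y)-y\|\le Cr_n$. Define
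$$T(y)=(1-\kappa_n)y+\kappa_n\pi(y).$$

First, $T(y)\in\mathcal G_n(M)$. Indeed, $D(\cdot,q)-D(\cdot,\pi)$ is affine. With $\pi=\pi(y)$ and $q\in M$, we therefore have
$$D(T(y),q)-D(T(y),\pi)=(1-\kappa_n)[D(y,q)-D(y,\pi)]+\kappa_nD(\pi,q)\ge\kappa_nD(\pi,q).$$

Second, $T$ hardly contracts distances. Let $\tilde\pi=\pi(\tilde y)$. Adding the optimality inequalities at $y$ and $\tilde y$ gives
$$0\le(y-\tilde y)'(\nabla\phi(\pi)-\nabla\phi(\tilde\pi))=(y-\tilde y)'B(\pi-\tilde\pi),$$
where $B=H+o(1)$ is the average of $\nabla^2\phi$ over the segment from $\tilde\pi$ to $\pi$. Hence
$$(y-\tilde y)'B(T(y)-T(\tilde y))\ge(1-\kappa_n)\|y-\tilde y\|_B^2.$$
By the Cauchy–Schwarz inequality, $\|T(y)-T(\tilde y)\|_H\ge(1-o(1))\|y-\tilde y\|_H$. So $T$ is injective, and its inverse has Lipschitz constant $1+o(1)$.

Third, $\|T(y)-y\|\le C\kappa_nr_n=o(s_n)$. Thus $T$ maps a concentric ellipsoid of radius $(\rho-o(1))s_n$ into $E_n\cap\mathcal G_n(M)$. By (R2), applied to the inverse of $T$, the image has outer measure at least $(1-o(1))\mathrm{Leb}(E_n)$. ∎

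The frequencies $\hat P$ are discrete, and the model set depends on $\hat\theta_f$. The next two lemmas deal with both issues.

**Lemma A.4.** *Let Assumptions 1–3 hold. Take nonrandom $\mu_n=P^*+O(r_n)$, $w_n\to w^*$, $s_n,h_n\in(0,r_n]$, $\omega_n\to0$, and $0<\kappa_n=o(s_n/r_n)$. Suppose there are random vectors $(Y_n,T_n)$ such that*
$$(\hat P,\hat\theta_f)=(Y_n,T_n)+O_p(h_n),\qquad Y_n=\mu_n+O_p(s_n),\qquad\hat w=w_n+O_p(\omega_n),$$
*and $Y_n$ has a conditional density given $T_n$ that is at most $Cs_n^{-d}$. Then (A.9) holds with $c\kappa_n$ in place of $\kappa_n$ and*
$$\eta_n=O_p(r_nh_n+r_n^2\omega_n^2/\kappa_n).$$

*Proof.* Let $\tau$ be the lexicographically first point of $\Theta_f$ nearest to $T_n$. Then $\tau-\hat\theta_f=O_p(h_n)$. The set $M(\tau)=\{P_{(\alpha,\tau)}:\alpha\in\Theta_\alpha\}$ is compact and depends only on $T_n$. By Assumption 1(c), $\mathrm{dist}(\mu_n,M(\tau))=O_p(r_n)$. The set of pairs $(y,\tau)$ with $y\in\mathcal G_n(M(\tau))$ is closed, by compactness of $\Theta_\alpha$. Conditioning on $T_n$ and using Lemma A.3 gives, for each $\rho$,
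$$\Pr(Y_n\notin\mathcal G_n(M(\tau)))\le\Pr(Y_n\notin E_n)+\Pr(\mathrm{dist}(\mu_n,M(\tau))>\rho r_n)+o(1).$$
Let $n\to\infty$ and then $\rho\to\infty$. W.p.a.1, (A.12) holds at $y=Y_n$ for some $\tilde\pi=P_{(\alpha^\circ,\tau)}$. This point minimizes $D_{w_n}(Y_n,\cdot)$ on $M(\tau)$, so it is within $O_p(r_n)$ of $Y_n$.

Put $\pi=P_{(\alpha^\circ,\hat\theta_f)}$ and $\tilde q^k=P_{(\hat\alpha^k,\tau)}$. All orders below are uniform in $k\in\mathbb N\cup\{\infty\}$. We have $\|\pi-\tilde\pi\|+\|q^k-\tilde q^k\|=O_p(h_n)$. By Lemma A.1, all these points are within $O_p(r_n)$ of $\hat P$.

By (A.2), replacing $(Y_n,\tilde q^k,\tilde\pi)$ with $(\hat P,q^k,\pi)$ changes the left side of (A.12) by $O_p(r_nh_n)$. By (A.2) applied to $\hat w-w_n$, replacing $w_n$ with $\hat w$ changes it by a further $O_p(r_n\omega_n)\|q^k-\pi\|$. Using (A.1) and $h_n^2\le r_nh_n$, we obtain
$$\begin{aligned}L_n(q^k)-L_n(\pi)&\ge2c\kappa_n\|q^k-\pi\|^2-O_p(r_nh_n)-O_p(r_n\omega_n)\|q^k-\pi\|\\&\ge c\kappa_n\|q^k-\pi\|^2-\tilde\eta_n,\end{aligned}$$
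with $\tilde\eta_n=O_p(r_nh_n+r_n^2\omega_n^2/\kappa_n)$.

Since $L_n(q^\infty)\le L_n(\pi)$, the case $k=\infty$ gives $c\kappa_n\|q^\infty-\pi\|^2\le\tilde\eta_n$. Also, $\|q^k-\pi\|^2\ge\frac12\|q^k-q^\infty\|^2-\|q^\infty-\pi\|^2$. Therefore
$$L_n(q^k)-L_n(q^\infty)\ge L_n(q^k)-L_n(\pi)\ge\tfrac12c\kappa_n\|q^k-q^\infty\|^2-2\tilde\eta_n.\qquad∎$$

**Lemma A.5.** *Under Assumptions 2 and 4, on an extension of the probability space, there are jointly normal $(Y_n,T_n)$ with mean $(P_n^*,G(\Pi_n^*))$ and variance $(\Omega+o(1))/n$ such that*
$$(\hat P,\hat\theta_f)=(Y_n,T_n)+O_p(n^{-1}).$$
*For large $n$, the conditional density of $Y_n$ given $T_n$ is at most $Cn^{d/2}$.*

*Proof.* Enumerate the cells of $\Pi_n^*$, with probabilities $\pi_j$ and counts $N_j$. Put $M_j=n-\sum_{i<j}N_i$ and $p_j=\pi_j/\sum_{i\ge j}\pi_i$, with $0/0=0$. Given the earlier counts, $N_j$ is binomial with parameters $(M_j,p_j)$. The variables $\xi_j=N_j-p_jM_j$ are uncorrelated, with variances $\sigma_j^2=p_j(1-p_j)EM_j$.

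Apply the randomized normal quantile transform to each conditional binomial law, using independent uniform variables. This produces $Z_j$ that are standard normal given the past, and hence independent. By (R3),
$$E\big|\xi_j-\sqrt{M_jp_j(1-p_j)}\,Z_j\big|\le1.$$
Since $M_j$ is binomial, $\mathrm{Var}(M_j)\le EM_j$, and so $E|\sqrt{M_j}-\sqrt{EM_j}|\le1$. Hence $E|\xi_j-\sigma_jZ_j|\le2$.

The recursion $N_j-n\pi_j=\xi_j-p_j\sum_{i<j}(N_i-n\pi_i)$ writes the centered counts as a linear function of $\xi$ with bounded coefficients. Replacing $\xi_j$ by $\sigma_jZ_j$ gives a normal vector with the same variance. Thus
$$\hat\Pi=\Pi_n^*+n^{-1/2}\mathcal Z_n+O_p(n^{-1}),\qquad\mathcal Z_n\sim N(0,\mathrm{diag}(\Pi_n^*)-\Pi_n^*\Pi_n^{*\prime}).$$
The pair $(\hat P,\hat\theta_f)$ is a twice continuously differentiable function of $\hat\Pi$ near $\Pi^*$. A Taylor expansion around $\Pi_n^*$ gives the first claim. The second follows because $\Omega$ is nonsingular. ∎

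### A.4 Review of results used in the proofs

**(R1)** If the shocks have a positive density and finite means, the map from value differences to choice probabilities is a bijection from $\mathbb R^{|\tilde A|}$ onto the open simplex (Hotz and Miller, 1993; Norets and Takahashi, 2013).

**(R2)** A map from a subset of $\mathbb R^d$ to $\mathbb R^d$ with Lipschitz constant $L$ multiplies outer Lebesgue measure by at most $L^d$ (Evans and Gariepy, 1992, Chapter 2). By a linear change of variables, the same holds for the norm $\|\cdot\|_H$.

**(R3)** Let $X_i$ be independent and centered, with $\sigma^2=\sum_iEX_i^2>0$. The $L^1$ distance between the distribution functions of $\sum_iX_i$ and $N(0,\sigma^2)$ is at most $\sum_iE|X_i|^3/\sigma^2$ (Goldstein, 2010). This distance equals the mean absolute difference under the quantile coupling. For centered Bernoulli variables, the bound is at most one.
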